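# A Self-Scaled Polynomial Lyapunov Function for √T Regret with a Linear Optimal Q-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing $\sqrt T$ regret guarantees for reinforcement learning with linear features in stochastic environments assume more than linearity of the optimal Q-function $Q^*$, typically closure of the linear class under Bellman backups. This paper removes the additional assumptions for discounted problems with a fixed discount factor $\gamma$ and a fixed number $A$ of actions. Let $\kappa=\ln A/\ln(1/\gamma)$, and suppose only that $Q^*$ is linear in $d$ known features. We give a polynomial-time algorithm whose regret along a single trajectory of length $T$ is $\tilde O(d^{3\kappa/4+3}\sqrt T)$. It needs no simulator, coverage, or mixing condition. Its squared action gaps have a sum that is polylogarithmic in $T$, which also gives polylogarithmic gap-dependent regret. The analysis uses a degree-$2p$ polynomial Lyapunov function whose weights are forecast online and also determine the exploration policy. We further prove that every algorithm has worst-case regret at least $d^{\kappa/200-1/10}\sqrt T$, even when the transitions are known. For large $\kappa$, the minimax regret is therefore $d^{\Theta(\kappa)}\sqrt T$ up to logarithmic factors.

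## 1 Introduction

Reinforcement learning (RL) in large state spaces relies on function approximation. The most basic assumption for a value-based method is that the optimal Q-function $Q^*$ is a linear combination of $d$ known features. This assumption is difficult to use. Q-learning (Watkins and Dayan, 1992) can diverge under it (Baird, 1995), and the sample complexity can be exponential when the number of actions grows with the problem (Weisz et al., 2021; 2022). Positive results therefore impose further structure, such as linear transitions (Jin et al., 2020) or Bellman completeness (Zanette et al., 2020).

Weisz et al. (2022) identify stochastic transitions with a fixed number of actions as the case their results leave open, even with a simulator. We study the online, discounted form of this question: *for fixed $A$ and $\gamma$, does linearity of $Q^*$ alone permit regret $\mathrm{poly}(d)\sqrt T$?*

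Fixing $\gamma$ does not reduce the problem to one with a fixed horizon. Accuracy $\epsilon$ requires looking $h$ steps ahead, where $\gamma^h\approx\epsilon$, and random actions follow a given path of this length with probability $A^{-h}\approx\epsilon^{\kappa}$. Here
$$\kappa:=\frac{\ln A}{\ln(1/\gamma)}.$$
The standard rate $\epsilon^{-2}$ thus calls for directed exploration. The usual way to obtain it is to propagate confidence bonuses through Bellman backups, but without completeness these backups are not linear.

Our approach is to forecast two numbers at each visited state–action pair: a value $z$ and a positive scale $v$ that represents present and future uncertainty. We measure the error by
$$\frac{(Q^*-z)^{2p}}{v^{p-1}}.$$
This expression contracts under a Bellman backup when actions are drawn with probability proportional to $v^{p-1}$. Its derivatives are polynomials in the unknown parameter, so both forecasts can be efficiently calibrated against them. Neither forecast needs a realizable regression target.

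The paper makes three contributions.

1. **A Lyapunov inequality with learned weights.** We prove a one-step contraction that holds for arbitrary positive scales. The learner can therefore choose the scales to direct its exploration.

2. **A polynomial-time algorithm with $\sqrt T$ regret.** Under linearity of $Q^*$ alone, the sum of squared action gaps along one trajectory is $\tilde O(d^{3\kappa/2+6})$. This gives $\sqrt T$ regret and polylogarithmic gap-dependent regret. When restarts are available, it also gives $\epsilon^{-2}$ sample complexity.

3. **An unconditional lower bound on the exponent of $d$.** For every $A\ge2$ and $\gamma\in(0,1)$, the worst-case regret is at least $d^{\kappa/200-1/10}\sqrt T$ for large $d$ and $T$. The degree of the polynomial must therefore grow linearly in $\kappa$.

These results answer the question affirmatively and determine the growth of the exponent up to an absolute constant factor. We have not optimized that factor.

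### 1.1 Related work

We review the closest guarantees and the techniques that our proofs use.

**Learning with a linear optimal Q-function:** Polynomial sample complexity is known for deterministic systems (Wen and Van Roy, 2013) and when $V^*$ is also linear (Du et al., 2021). It is also known under an action gap combined with a low-variance condition (Du et al., 2019) or with the ability to revisit states (Li et al., 2021). Without such conditions, one can evaluate greedy policies on random trajectories (Kearns et al., 1999). This needs restarts and a search over policies, and its sample bound contains a factor of at least $\epsilon^{-\kappa}$. Xie and Jiang (2021) need only realizability of the function class, but they assume exploratory batch data and enumerate the class. We know of no earlier $\mathrm{poly}(d)\sqrt T$ regret bound in our setting, even with unlimited computation.

**Efficient algorithms under completeness:** Golowich and Moitra (2024) give a polynomial-time algorithm for a fixed number of actions under linear Bellman completeness. Later work under the same assumption includes Mhammedi et al. (2026) and the preprint arXiv:2612.08768. Completeness constrains the backup of every linear function, whereas we constrain only $Q^*$.

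**Lower bounds:** The constructions of Weisz et al. (2021) and Wang et al. (2021) use exponentially many actions. Weisz et al. (2022) use polynomially many, and note that their construction does not directly extend to discounting. Kane et al. (2022) prove computational hardness with few actions and a growing horizon. From this line of work we take the idea of paying only for reports close to a hidden string, while other reports shrink the remaining value. Our construction keeps both $A$ and $\gamma$ fixed.

**Polynomial potentials and forecasting:** Munos (2007) analyzes approximate value iteration in $L_p$ norms. Lee and Na (2024) transfer $\infty$-norm contraction to a weighted degree-$2p$ polynomial for tabular Q-learning. Theorem 1 uses this transfer, with learned weights in place of their fixed ones. Daskalakis et al. (2026) compute fixed points using the fact that gradients of even-power potentials lie in a finite-dimensional space, a fact we also use. Calibration against Bellman targets is studied by van der Laan and Kallus (2025). Our forecaster combines defensive forecasting (Vovk et al., 2005) with the analysis of the second-order perceptron (Cesa-Bianchi et al., 2005). Building confidence sets from online predictions is due to Abbasi-Yadkori et al. (2012).

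## 2 Preliminaries

### 2.1 Markov decision process

Consider a Markov decision process (MDP) with a finite or countable state space, an action set $\mathcal A$ of size $A\ge2$, and a discount factor $\gamma\in(0,1)$. At step $t$, the learner is in state $s_t$ and chooses $a_t$. The pair $(r_t,s_{t+1})$ is then drawn from an unknown distribution that depends on $(s_t,a_t)$. The initial state is arbitrary, and there are no restarts.

Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. The optimal value functions satisfy
$$Q^*(s,a)=\mathbb E[r+\gamma V^*(s')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a).$$

**Assumption 1.** There are features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$ and a vector $\theta^*$ with $\|\theta^*\|_2\le B$ such that $Q^*(s,a)=\phi(s,a)^\top\theta^*$ for all $(s,a)$. The learner knows $B\ge1$ and observes $\phi(s_t,a)$ for every $a$ at step $t$.

The action gap and the regret are
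$$\Delta_t:=V^*(s_t)-Q^*(s_t,a_t),\qquad \mathrm{Reg}(T):=\sum_{t=1}^T\Delta_t .$$
Since $\mathbb E\Delta_t=\mathbb E[V^*(s_t)-r_t-\gamma V^*(s_{t+1})]$, the expected regret is within $1$ of $\mathbb E\sum_{t\le T}[(1-\gamma)V^*(s_t)-r_t]$, the criterion of Liu and Su (2020).

### 2.2 Definitions

Set
$$H:=\frac1{1-\gamma},\qquad p:=\left\lceil\frac\kappa2\right\rceil+1,\qquad U:=pH,\qquad \beta:=1-\frac1U .$$
Then $p\ge2$, $U\ge2$, and $\beta\ge1/2$. The definition of $\kappa$ and Bernoulli's inequality give
$$A\gamma^{2p-2}\le1,\qquad \beta^{p-1}\ge\gamma. \tag{1}$$
Our Lyapunov function is
$$W(e,v):=\frac{e^{2p}}{v^{p-1}},\qquad e\in\mathbb R,\quad v>0.$$

**Lemma 1 (Joint convexity).** For all $e,e'\in\mathbb R$ and $v,v'>0$, with $R=e^2/v$,
$$W(e,v)\le W(e',v')+2p\,eR^{p-1}(e-e')+(p-1)R^p(v'-v).$$

Appendix A proves Lemma 1.

We write $\|x\|_\Sigma^2=x^\top\Sigma x$ and $(x)_+=\max\{x,0\}$. Tensor powers satisfy $\langle x^{\otimes j},y^{\otimes j}\rangle=\langle x,y\rangle^j$. The notation $\tilde O$ hides factors that depend only on $(\gamma,A)$ and logarithmic factors whose degree may depend on $(\gamma,A)$. Running time counts operations on real numbers.

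## 3 Lyapunov and forecasting inequalities

The first result concerns the backup at a single state.

**Theorem 1 (Self-scaled contraction).** Let $\mathcal B\subseteq\mathcal A$ be nonempty. For $a\in\mathcal B$, let $q(a),z(a)\in\mathbb R$ and $v(a)>0$. With sums and maxima over $\mathcal B$, define
$$\pi(a):=\frac{v(a)^{p-1}}{\sum_{a'}v(a')^{p-1}},\qquad \bar v:=\sum_a\pi(a)v(a),\qquad \bar e:=\max_aq(a)-\max_az(a).$$
Then $\max_av(a)\le\gamma^{-2}\bar v$, and for every $b\ge0$,
$$W(\gamma\bar e,\ b+\beta\bar v)\le\gamma\sum_a\pi(a)\,W\big(q(a)-z(a),\,v(a)\big).$$

Appendix B proves Theorem 1. Both $\bar v$ and the right-hand side are averages under the same policy $\pi$. A learner that follows $\pi$ can therefore control the scales and the Lyapunov function along its own trajectory.

Next we describe a forecaster on an interval $[0,c]$ that runs for at most $T$ rounds. In round $k$, it is shown a Lipschitz *test map* $\psi_k:[0,c]\to\mathbb R^N$ and announces $x_k\in[0,c]$. It then receives an outcome $y_k\in[0,c]$ and a weight $\omega_k\in[0,T^{p-1}]$, both of which may depend on $x_k$. It records
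$$g_k:=\omega_k(y_k-x_k)\psi_k(x_k),\qquad S_k:=\sum_{j\le k}g_j,\qquad \Lambda_k:=I+\sum_{j\le k}g_jg_j^\top .$$
The forecast is determined by $f(x):=\psi_k(x)^\top\Lambda_{k-1}^{-1}S_{k-1}$:

- If $f(0)\le0$, announce $0$.
- Otherwise, if $f(c)\ge0$, announce $c$.
- Otherwise, use bisection to find a point with $|f(x_k)|\le T^{-p}/c$.

**Theorem 2 (Forecasting bound).** Suppose that $\|g_k\|_2\le G$ in every round. For every $n\le T$ and every $\Theta$ with $\|\Theta\|_2\le1$,
$$\Big(\sum_{k\le n}\Theta^\top g_k\Big)^2\le\big(2+N\ln(1+TG^2)\big)\Big(1+\sum_{k\le n}(\Theta^\top g_k)^2\Big).$$

Appendix C proves Theorem 2. The bound holds for arbitrary outcomes, so it applies to bootstrapped targets. Requesting a forecast does not change $(S,\Lambda)$. We may therefore request one for each action and complete the round only for the action taken.

## 4 Q-learning with forecast scales

Given $T$ and a failure probability $\delta\in(0,1)$, set
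$$\iota:=\ln\frac{4UB^2T}{\delta},\qquad L:=28p(d+1)^{2p}\iota,$$
$$K:=132U^3L,\qquad D:=40Ud\iota,\qquad \rho:=2^pKD^{p-1}.$$
Define $\Phi(s,a,z):=\sqrt2\,(B\phi(s,a),-z)\in\mathbb R^{d+1}$ and $\tilde\theta:=(\theta^*/B,1)/\sqrt2$. For $z\in[0,1]$,
$$\|\tilde\theta\|_2\le1,\qquad\|\Phi(s,a,z)\|_2\le2B,\qquad\tilde\theta^\top\Phi(s,a,z)=Q^*(s,a)-z. \tag{2}$$

The outcomes for step $t$ depend on forecasts made at step $t+1$. To handle this delay, the algorithm keeps separate forecasters for odd and even steps. Each parity has a *value forecaster* on $[0,1]$ and a *scale forecaster* on $[0,U]$. We omit the action argument when it equals $a_t$, as in $z_t=z_t(a_t)$, and we write $\phi_t=\phi(s_t,a_t)$.

---

**Algorithm 1: Q-learning with forecast scales**

For $t=1,\dots,T$:

1. Compute $\Sigma_t=B^{-2}I+\sum_{k<t}\phi_k\phi_k^\top$ and $\hat\theta_t=\Sigma_t^{-1}\sum_{k<t}\phi_kz_k$. Let $\underline Q_t(a)\le\overline Q_t(a)$ be the two numbers
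$$\phi(s_t,a)^\top\hat\theta_t\mp\sqrt\rho\,\|\phi(s_t,a)\|_{\Sigma_t^{-1}},$$
each clipped to $[0,1]$. Let $\Pi_{t,a}$ denote clipping to $[\underline Q_t(a),\overline Q_t(a)]$.

2. Set
$$\mathcal A_t=\{a:\overline Q_t(a)\ge\max_{a'}\underline Q_t(a')\},\qquad b_t(a)=\max\{(\overline Q_t(a)-\underline Q_t(a))^2,\ 1/T\}.$$

3. For each $a\in\mathcal A_t$, obtain $x_t(a)$ from the current value forecaster with test map
$$x\mapsto\Phi(s_t,a,\Pi_{t,a}(x))^{\otimes(2p-1)},$$
and set $z_t(a)=\Pi_{t,a}(x_t(a))$.

4. For each $a\in\mathcal A_t$, obtain $h_t(a)$ from the current scale forecaster with test map
$$h\mapsto\Big(1,\ \frac{\Phi(s_t,a,z_t(a))^{\otimes2p}}{(b_t(a)+\beta h)^p}\Big),$$
and set $v_t(a)=b_t(a)+\beta h_t(a)$.

5. Set $\pi_t(a)\propto v_t(a)^{p-1}$ on $\mathcal A_t$, and compute
$$\bar z_t=\max_{a\in\mathcal A_t}z_t(a),\qquad\bar v_t=\sum_{a\in\mathcal A_t}\pi_t(a)v_t(a).$$

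6. If $t\ge2$, complete the two rounds opened for $a_{t-1}$ at step $t-1$. The value forecaster receives outcome $y_{t-1}=r_{t-1}+\gamma\bar z_t$ and weight $v_{t-1}^{1-p}$. The scale forecaster receives outcome $\bar v_t$ and weight $1$.

7. Draw $a_t\sim\pi_t$, and observe $r_t$ and the features at $s_{t+1}$.

---

We always have $z_t(a)\in[0,1]$ and $1/T\le v_t(a)\le1+\beta U=U$. Hence all outcomes and weights lie in their required ranges. Note that line 1 regresses on the learner's own forecasts $z_k$. Rewards enter only through line 6.

## 5 Regret analysis

**Theorem 3 (Polylogarithmic sum of squared gaps).** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\sum_{t=1}^T\Delta_t^2\le\Gamma:=4\gamma^{-2}D\rho\le C(\gamma,A)\,d^{3p}\iota^{p+1},$$
where $C(\gamma,A)$ depends only on $\gamma$ and $A$. Each step takes $\tilde O(d^{4p})$ operations.

Appendix D proves Theorem 3. With $e_t=Q^*(s_t,a_t)-z_t$, the proof establishes $\sum_tW(e_t,v_t)\le K$ and $\sum_tv_t\le D\rho$. Hölder's inequality then gives
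$$\sum_te_t^2\le K^{1/p}(D\rho)^{1-1/p}.$$
The right-hand side is sublinear in the confidence parameter $\rho$. A large enough $\rho$ therefore keeps the confidence intervals valid, although linear extrapolation loses the factor $D$.

**Corollary 1 (Regret and mistakes).** On the event of Theorem 3:

1. $\mathrm{Reg}(T)\le\sqrt{\Gamma T}=\tilde O(d^{3\kappa/4+3}\sqrt T)$.
2. For every $\epsilon>0$, at most $\Gamma/\epsilon^2$ of the $T$ steps have $\Delta_t\ge\epsilon$.
3. If every nonzero action gap is at least $\Delta_{\min}$, then $\mathrm{Reg}(T)\le\Gamma/\Delta_{\min}$.

The first statement follows from the Cauchy–Schwarz inequality and $p\le\kappa/2+2$. The other two follow by comparing each term with $\Delta_t^2$. The algorithm does not need to know $\Delta_{\min}$.

**Corollary 2 (Learning a policy).** Suppose that Assumption 1 holds and that the learner can restart from a distribution $\mu$. There is a polynomial-time algorithm that uses $\tilde O(d^{3\kappa+6}/\epsilon^2)$ transitions in expectation and returns a history-dependent policy $\hat\pi$ with $\mathbb E[V^*(\mu)-V^{\hat\pi}(\mu)]\le\epsilon$. Here $V(\mu)=\mathbb E_{s\sim\mu}V(s)$, and time is also measured in expectation.

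Appendix E proves Corollary 2.

## 6 Lower bound

**Theorem 4 (Growth of the exponent).** Fix $A\ge2$ and $\gamma\in(0,1)$. For every sufficiently large $d$, every $T\ge d^\kappa$, and every learning algorithm, there is a finite MDP satisfying Assumption 1 with $B=\sqrt d$ on which
$$\mathbb E\,\mathrm{Reg}(T)\ge d^{\kappa/200-1/10}\sqrt T .$$
This holds even if the learner knows all transition probabilities and features and has unlimited computation.

Appendix F proves Theorem 4. Taking $\delta=1/T$ in Corollary 1 gives a corresponding upper bound on expected regret, in which $B$ appears only inside logarithms. Thus, whenever $\kappa\ge40$, the optimal exponent of $d$ in front of $\sqrt T$ lies between $\kappa/400$ and $\kappa$.

## Conclusion

For a fixed discount factor and a fixed number of actions, linearity of $Q^*$ suffices for polynomial-time learning with $\mathrm{poly}(d)\sqrt T$ regret, up to logarithmic factors, along one trajectory. The exponent of $d$ must grow linearly in $\ln A/\ln(1/\gamma)$, and our algorithm attains this order. The exact constant in the exponent remains open.

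# Appendix

## A Proof of Lemma 1

> **Restatement.** With $R=e^2/v$, we have $W(e,v)\le W(e',v')+2p\,eR^{p-1}(e-e')+(p-1)R^p(v'-v)$.

The first derivatives are $\partial_eW=2p\,eR^{p-1}$ and $\partial_vW=-(p-1)R^p$. The second derivatives are
$$W_{ee}=2p(2p-1)\frac{e^{2p-2}}{v^{p-1}},\qquad W_{vv}=p(p-1)\frac{e^{2p}}{v^{p+1}},\qquad W_{ev}=-2p(p-1)\frac{e^{2p-1}}{v^p}.$$
The Hessian has nonnegative diagonal entries and determinant $2p^2(p-1)e^{4p-2}v^{-2p}\ge0$. Hence $W$ is convex on $\mathbb R\times(0,\infty)$. The claim is its tangent inequality at $(e,v)$. ∎

## B Proof of Theorem 1

> **Restatement.** For $\pi\propto v^{p-1}$ and $b\ge0$, we have $\max_av(a)\le\gamma^{-2}\bar v$ and $W(\gamma\bar e,b+\beta\bar v)\le\gamma\sum_a\pi(a)W(q(a)-z(a),v(a))$.

Let $Z=\sum_av(a)^{p-1}$ and $m_j=|\mathcal B|^{-1}\sum_av(a)^j$. Jensen's inequality gives $m_p\ge m_{p-1}^{p/(p-1)}$. Since $\bar v=m_p/m_{p-1}$,
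$$\bar v^{\,p-1}\ge m_{p-1}\ge Z/A .$$
By (1), $\max_av(a)^{p-1}\le Z\le A\bar v^{\,p-1}\le(\gamma^{-2}\bar v)^{p-1}$. This proves the first claim.

Write $e(a)=q(a)-z(a)$. Then $|\bar e|\le\max_a|e(a)|$, so
$$W(\gamma\bar e,b+\beta\bar v)\le\frac{\gamma^{2p}\sum_ae(a)^{2p}}{\beta^{p-1}\bar v^{\,p-1}}\le\frac{A\gamma^{2p}}{\beta^{p-1}}\sum_a\frac{e(a)^{2p}}Z .$$
The prefactor is at most $\gamma$ by (1), and $e(a)^{2p}/Z=\pi(a)W(e(a),v(a))$. ∎

## C Proof of Theorem 2

> **Restatement.** If $\|g_k\|_2\le G$, $n\le T$, and $\|\Theta\|_2\le1$, then $(\Theta^\top S_n)^2\le(2+N\ln(1+TG^2))(1+\sum_{k\le n}(\Theta^\top g_k)^2)$.

In each of the three cases of the forecasting rule, $(y_k-x_k)f(x_k)\le T^{-p}$. Therefore $g_k^\top\Lambda_{k-1}^{-1}S_{k-1}\le1/T$. The Sherman–Morrison formula and the matrix determinant lemma give
$$g_k^\top\Lambda_k^{-1}S_{k-1}=\frac{g_k^\top\Lambda_{k-1}^{-1}S_{k-1}}{1+g_k^\top\Lambda_{k-1}^{-1}g_k}\le\frac1T,\qquad g_k^\top\Lambda_k^{-1}g_k=1-\frac{\det\Lambda_{k-1}}{\det\Lambda_k}\le\ln\frac{\det\Lambda_k}{\det\Lambda_{k-1}}.$$
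Expanding $S_k=S_{k-1}+g_k$ and using $\Lambda_k\succeq\Lambda_{k-1}$, we obtain
$$\|S_k\|_{\Lambda_k^{-1}}^2\le\|S_{k-1}\|_{\Lambda_{k-1}^{-1}}^2+\frac2T+\ln\frac{\det\Lambda_k}{\det\Lambda_{k-1}}.$$
Every eigenvalue of $\Lambda_n$ is at most $1+TG^2$. Summing over $k$ therefore yields
$$\|S_n\|_{\Lambda_n^{-1}}^2\le2+N\ln(1+TG^2). \tag{3}$$
The claim follows from $(\Theta^\top S_n)^2\le\|S_n\|_{\Lambda_n^{-1}}^2\|\Theta\|_{\Lambda_n}^2$. ∎

## D Proof of Theorem 3

> **Restatement.** With probability at least $1-\delta$, Algorithm 1 satisfies $\sum_{t\le T}\Delta_t^2\le4\gamma^{-2}D\rho$. Each step takes $\tilde O(d^{4p})$ operations.

For $a\in\mathcal A_t$, let $e_t(a)=Q^*(s_t,a)-z_t(a)$. Define
$$R_t=\frac{e_t^2}{v_t},\qquad\alpha_t=e_tR_t^{p-1},\qquad\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t),$$
$$W_t(a)=\min\{1,W(e_t(a),v_t(a))\},\qquad\bar W_t=\sum_{a\in\mathcal A_t}\pi_t(a)W_t(a).$$

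Given the history through $a_t$, the number $\alpha_t$ is determined, while $\xi_t$ has mean zero and lies in an interval of length one. Given the history just before $a_t$ is drawn, $W_t\in[0,1]$ and $v_t/U\in[0,1]$ have means $\bar W_t$ and $\bar v_t/U$.

Apply Lemma 7(1) to $-\alpha_t\xi_t$ with $\eta=1/(2U)$. Apply Lemma 7(2) to $W_t$ with $\eta=1/H$, and to $v_t/U$ with $\eta=1/U$. Since $\ln(3/\delta)\le\iota$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $n\le T$,
$$-\sum_{t<n}\alpha_t\xi_t\le\frac1{16U}\sum_{t<n}\alpha_t^2+2U\iota, \tag{4}$$
$$\Big(1-\frac1{2H}\Big)\sum_{t\le n}\bar W_t\le\sum_{t\le n}W_t+H\iota, \tag{5}$$
$$\Big(1-\frac1{2U}\Big)\sum_{t\le n}\bar v_t\le\sum_{t\le n}v_t+U^2\iota. \tag{6}$$

Call step $t$ *valid* if $Q^*(s_t,a)\in[\underline Q_t(a),\overline Q_t(a)]$ for every $a$. At a valid step, $\mathcal A_t$ contains an optimal action. Moreover, $e_t(a)^2\le b_t(a)\le\min\{1,v_t(a)\}$ for $a\in\mathcal A_t$. Thus the truncation in $W_t(a)$ is inactive, and
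$$R_t\le1,\qquad W_t=v_tR_t^p,\qquad\alpha_t^2=W_tR_t^{p-1}\le W_t. \tag{7}$$

We now bound the forecast residuals, the Lyapunov function, and the scales, in that order. We use the fact that $X^2\le aX+b$ with $a,b\ge0$ implies $X\le a+\sqrt b$.

**Lemma 2 (Forecast residuals).** For every $n\le T$, each of the sequences
$$u_t^{(1)}=\alpha_t(y_t-x_t),\qquad u_t^{(2)}=R_t^p(\bar v_{t+1}-h_t),\qquad u_t^{(3)}=h_t-\bar v_{t+1}$$
satisfies $(\sum_{t<n}u_t)^2\le L(1+\sum_{t<n}u_t^2)$.

*Proof.* By (2), each sequence has the form $\Theta^\top g$ with $\|\Theta\|_2\le1$. For the first, take $\Theta=\tilde\theta^{\otimes(2p-1)}$ in the value forecasters. For the second and third, take $\Theta=(0,\tilde\theta^{\otimes2p})$ and $\Theta=(-1,0)$ in the scale forecasters.

All four forecasters have $N\le2(d+1)^{2p}$. By (2) and $v_t\ge1/T$, we may take $G=2U(4B^2T)^p$. Then $1+TG^2\le(4UB^2T)^{3p}$, so
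$$2+N\ln(1+TG^2)\le2+6p(d+1)^{2p}\iota\le L/4 .$$
Apply Theorem 2 to the odd and even steps separately, and combine the bounds using $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma 3 (Cumulative Lyapunov bound).** On $\mathcal E$, if steps $1,\dots,n$ are valid, then $\mathsf W:=\sum_{t\le n}W_t\le K$.

*Proof.* Fix $t<n$, and set
$$e'=\gamma\big(V^*(s_{t+1})-\bar z_{t+1}\big),\qquad v'=b_t+\beta\bar v_{t+1}.$$
Since step $t+1$ is valid, $V^*(s_{t+1})=\max_{a\in\mathcal A_{t+1}}Q^*(s_{t+1},a)$. Theorem 1 therefore gives $W(e',v')\le\gamma\bar W_{t+1}$. We also have
$$e_t-e'=y_t-z_t-\xi_t,\qquad v'-v_t=\beta(\bar v_{t+1}-h_t).$$

The point $z_t$ is the projection of $x_t$ onto an interval containing $Q^*(s_t,a_t)$. Hence $e_t(x_t-z_t)\le0$, which implies $\alpha_t(y_t-z_t)\le\alpha_t(y_t-x_t)$. Lemma 1 now gives
$$W_t\le\gamma\bar W_{t+1}+2p\,u_t^{(1)}-2p\,\alpha_t\xi_t+(p-1)\beta u_t^{(2)}. \tag{8}$$

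We bound the sum of each term on the right over $t<n$. Since $\gamma\le(1-\frac1{2H})^2$, inequality (5) gives
$$\gamma\sum_{t<n}\bar W_{t+1}\le\Big(1-\frac1{2H}\Big)\mathsf W+H\iota .$$
By (7), $(u_t^{(1)})^2\le\alpha_t^2\le W_t$. Lemma 2 and (4) therefore give
$$\sum_{t<n}u_t^{(1)}\le\sqrt{L(1+\mathsf W)},\qquad-2p\sum_{t<n}\alpha_t\xi_t\le\frac{\mathsf W}{8H}+4pU\iota .$$
For the last term, use $R_t\le1$, $\bar v_{t+1},h_t\in[0,U]$, and $h_t\le v_t/\beta\le2v_t$ to obtain
$$(u_t^{(2)})^2\le UR_t^p(\bar v_{t+1}+h_t)=U\big(u_t^{(2)}+2R_t^ph_t\big)\le U\big(u_t^{(2)}+4W_t\big).$$
By Lemma 2, the sum $X=\sum_{t<n}u_t^{(2)}$ satisfies $X^2\le L(1+UX+4U\mathsf W)$. Consequently,
$$X\le LU+2\sqrt{LU(1+\mathsf W)} .$$

Sum (8) over $t<n$, add $W_n\le1$, and insert these bounds:
$$\frac{3\mathsf W}{8H}\le1+H\iota+4pU\iota+pUL+4p\sqrt{LU(1+\mathsf W)} .$$
By the arithmetic–geometric mean inequality, the last term is at most $\frac{1+\mathsf W}{8H}+32pU^2L$. Also, $2+H\iota+4pU\iota\le pUL$ and $U\ge2$. Hence $\mathsf W/(4H)\le33pU^2L$, that is, $\mathsf W\le132U^3L=K$. ∎

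**Lemma 4 (Cumulative scale bound).** On $\mathcal E$, for every $n\le T$, both $\mathsf V:=\sum_{t\le n}v_t$ and $\bar{\mathsf V}:=\sum_{t\le n}\bar v_t$ are at most $D\rho$.

*Proof.* Since $\rho\ge1$, we have $b_t\le1/T+4\rho\min\{1,\|\phi_t\|_{\Sigma_t^{-1}}^2\}$. Lemma 8 gives
$$\sum_{t\le T}b_t\le1+8\rho d\iota\le9\rho d\iota .$$

Let $X=\sum_{t<n}u_t^{(3)}$. We have $(u_t^{(3)})^2\le U(h_t+\bar v_{t+1})=U(u_t^{(3)}+2\bar v_{t+1})$. Lemma 2 then gives $X^2\le L(1+UX+2U\bar{\mathsf V})$, and therefore
$$X\le LU+\sqrt{2LU(1+\bar{\mathsf V})}\le LU+2LU^2+\frac{1+\bar{\mathsf V}}{4U}.$$

From $v_t=b_t+\beta h_t$ and $v_n\le U$, we obtain $\mathsf V\le U+9\rho d\iota+\beta\bar{\mathsf V}+\beta X$. Since $1+U+U^2\iota+LU+2LU^2\le3LU^2\le\rho d\iota$, it follows that
$$\mathsf V+U^2\iota\le10\rho d\iota+\Big(1-\frac3{4U}\Big)\bar{\mathsf V}. \tag{9}$$
Combining (9) with (6) gives $\bar{\mathsf V}\le40U\rho d\iota=D\rho$. Substituting this into (9) gives $\mathsf V\le D\rho$. ∎

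*Proof of Theorem 3.* Work on $\mathcal E$. The vector $\hat\theta_t$ minimizes
$$F_t(\theta)=B^{-2}\|\theta\|_2^2+\sum_{k<t}(\phi_k^\top\theta-z_k)^2 .$$
Thus
$$\|\theta^*-\hat\theta_t\|_{\Sigma_t}^2=F_t(\theta^*)-F_t(\hat\theta_t)\le1+\sum_{k<t}e_k^2 .$$
By the Cauchy–Schwarz inequality and $Q^*\in[0,1]$, step $t$ is valid whenever the right-hand side is at most $\rho$. In particular, step $1$ is valid.

Suppose that steps $1,\dots,n$ are valid, where $n<T$. Since $e_t^2=W_t^{1/p}v_t^{1-1/p}$ at these steps, Hölder's inequality and Lemmas 3 and 4 give
$$\sum_{t\le n}e_t^2\le K^{1/p}(D\rho)^{1-1/p}=\rho/2 .$$
As $\rho\ge2$, step $n+1$ is valid. By induction, all steps are valid.

Let $a^*\in\mathcal A_t$ be optimal at $s_t$. Because $a_t\in\mathcal A_t$, we have $\underline Q_t(a^*)\le\overline Q_t(a_t)$. Hence
$$\Delta_t\le\overline Q_t(a^*)-\underline Q_t(a_t)\le\sqrt{b_t(a^*)}+\sqrt{b_t(a_t)} .$$
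The first claim of Theorem 1 gives $\Delta_t^2\le4\max_{a\in\mathcal A_t}v_t(a)\le4\gamma^{-2}\bar v_t$. Lemma 4 now yields $\sum_t\Delta_t^2\le4\gamma^{-2}D\rho$. The stated order of $\Gamma$ follows from $D\rho=K(2D)^p$.

It remains to bound the running time. Maintaining $\Lambda^{-1}$ and $\Lambda^{-1}S$ takes $O(N^2)$ operations per step. By (3) and $\Lambda\succeq I$, we have $\|\Lambda^{-1}S\|_2\le\sqrt L$. Both test maps are Lipschitz with constant at most $2p(2B)^{2p}T^{p+1}$. Each of the at most $2A$ bisections therefore needs $O(p\iota+p\ln(d+1))$ evaluations, at a cost of $O(N)$ each. The remaining work is $O(Ad^2)$. ∎

## E Proof of Corollary 2

> **Restatement.** With restarts from $\mu$, expected suboptimality $\epsilon$ is attainable in expected polynomial time from $\tilde O(d^{3\kappa+6}/\epsilon^2)$ transitions in expectation.

Let $\gamma'=\sqrt\gamma$, $H'=1/(1-\gamma')$, and $\nu=1/(1+\gamma')\ge1/2$. Simulate a new MDP with discount factor $\gamma'$ and rewards $\nu r\in[0,1-\gamma']$. After each transition, restart from $\mu$ independently with probability $1-\gamma'$.

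Substitution into the Bellman equation shows that the new optimal Q-function is
$$\nu Q^*+\gamma'\nu V^*(\mu).$$
It satisfies Assumption 1 with features $(\phi,1)/\sqrt2$ and norm bound $2B$. Its gaps are $\nu$ times the original gaps, and $\kappa$ is replaced by $2\kappa$.

Run Algorithm 1 for $n$ episodes with $T=\lceil nH'\rceil$ and $\delta=1/T$, using a fixed action after step $T$. Let $\pi^k$ be the policy in the original MDP that runs this procedure from its memory at the start of episode $k$, without further restarts.

Telescoping gives $V^*(\mu)-V^{\pi^k}(\mu)=\mathbb E_{\pi^k}\sum_{j\ge0}\gamma^j\Delta_j$. Step $j$ of an episode occurs with probability $\gamma'^j\ge\gamma^j$, independently of the underlying trajectory. The suboptimality of $\pi^k$ is therefore at most the conditional expectation of the sum of original gaps in episode $k$.

The total length $\tau$ of the $n$ episodes has mean $nH'$ and variance at most $nH'^2$. Hence $\mathbb E(\tau-T)_+\le H'\sqrt n$. Choose $\hat\pi$ uniformly from $\pi^1,\dots,\pi^n$. Corollary 1 gives
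$$\mathbb E[V^*(\mu)-V^{\hat\pi}(\mu)]\le\frac{2\sqrt{\Gamma'T}+2+H'\sqrt n}{n},$$
where $\Gamma'=\tilde O(d^{3\kappa+6})$ is the bound of Theorem 3 for the new MDP. Taking $n=\tilde O(d^{3\kappa+6}/\epsilon^2)$ proves the claim. ∎

## F Proof of Theorem 4

> **Restatement.** For large $d$ and $T\ge d^\kappa$, every algorithm has expected regret at least $d^{\kappa/200-1/10}\sqrt T$ on some finite MDP with known transitions that satisfies Assumption 1 with $B=\sqrt d$.

Symbols introduced in this appendix are local to it. For an integer $\ell\ge1$, set
$$w=\lfloor\log_2A\rfloor,\quad m=w\ell,\quad\vartheta=\frac{\gamma^{\ell+3}}{16},\quad M=\left\lceil\frac{6m}\vartheta\right\rceil,\quad k=\lfloor\vartheta M\rfloor .$$
Let $j_0$ be the smallest integer with $(3/4)^{j_0}\le\vartheta/2$. The MDPs will be indexed by a hidden key $u\in\{0,1\}^m$.

**Lemma 5 (Test sets).** There are sets $J_1,\dots,J_M\subseteq\{1,\dots,m\}$, each of size at most $j_0$, such that every set of at most $3m/4$ coordinates contains $J_i$ for at most $k$ indices $i$.

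*Proof.* Form each $J_i$ from $j_0$ independent uniform draws. For a fixed set of size at most $3m/4$, the number of contained $J_i$ is stochastically dominated by $\mathrm{Bin}(M,\vartheta/2)$. By the Chernoff bound, it reaches $\vartheta M$ with probability at most $e^{-\vartheta M/6}\le e^{-m}$. A union bound over at most $2^m$ sets gives failure probability less than one. ∎

Put $J_0=\{1\}$. A *claim* is a function $c:\{0,1\}^m\to\{0,1\}$ that depends only on the coordinates in one of $J_0,\dots,J_M$. If $c$ is a claim, so is $1-c$. For a binary string $\sigma$ of length at most $m$, define
$$c_{\sigma,i}(u)=\mathbf 1\{\sigma_j=u_j\text{ for all }j\in J_i\text{ with }j\le|\sigma|\},\qquad X_\sigma=\sum_{i=1}^Mc_{\sigma,i}.$$
Thus $X_\sigma$ counts the tests that the report $\sigma$ has not failed. We have $X_\emptyset=M$. Extending $\sigma$ cannot increase $X_\sigma$, and extending it by the true bits of $u$ leaves $X_\sigma$ unchanged.

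For integers $0\le X\le M$, let
$$g(X)=\frac{X(X+1)}{M(M+1)}=\frac2{M(M+1)}\sum_{l=0}^{M-1}(X-l)_+ .$$
Let $g_+(X)$ be the same sum restricted to $l\ge k$. Then $0\le g_+\le1$, and $g_+(X)=0$ for $X\le k$.

We first define an MDP with signed rewards $r^\circ$. States are labeled by claims as functions, so their labels do not reveal $u$. In reward and value formulas, claims and counts are evaluated at $u$. Unlisted actions duplicate a listed action, and unassigned transition probability goes to the hub. Each state has a proposed value $V^\circ$.

1. **Hub**, with $V^\circ=0$. Action $i\in\{0,1\}$ gives reward $-\gamma$ and leads to $\mathsf R(c,\emptyset)$, where $c$ is the claim $u\mapsto\mathbf 1\{u_1=i\}$.

2. **Report state** $\mathsf R(c,\sigma)$, where $|\sigma|=wj$ and $0\le j<\ell$, with $V^\circ=\gamma^{-j}c\,g(X_\sigma)$. Action $\sigma'\in\{0,1\}^w$ gives reward $0$ and leads to $\mathsf R(c,\sigma\sigma')$. In particular, $\mathsf R(c,\emptyset)$ has value $c$.

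3. **Payment state** $\mathsf R(c,\sigma)$, where $|\sigma|=m$, with $V^\circ=\gamma^{-\ell}c\,g(X_\sigma)$. The reward is $\gamma^{-\ell}c\,g_+(X_\sigma)$. For each $0\le l<k$, the next state is $\mathsf T(c,\sigma,l)$ with probability $8\gamma^{-\ell-3}/(M+1)$. These probabilities sum to at most $1/2$.

4. **Threshold state** $\mathsf T(c,\sigma,l)$, with $V^\circ=\frac{\gamma^2}{4M}c\,(X_\sigma-l)_+$. Action *stop* gives reward $0$ and leads to the hub. Action *go* gives reward $-\gamma^2l/(4M)$. It leads to $\mathsf N(c,c_{\sigma,i})$ with probability $1/(2M)$ for each $1\le i\le M$, and to $\mathsf R(1-c,\emptyset)$ with probability $\gamma l/(4M)$.

5. **Conjunction state** $\mathsf N(c,c')$, with $V^\circ=\frac\gamma2cc'$. Action *stop* gives reward $0$ and leads to the hub. Action *go* gives reward $-\gamma/2$ and leads to $\mathsf R(c,\emptyset)$ or $\mathsf R(c',\emptyset)$ with probability $1/2$ each.

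Only the payment rewards depend on $u$, and $|r^\circ|\le\gamma^{-\ell}$ everywhere. For $\eta\in(0,1/4]$, let $\mathcal M_u$ have these transitions, start at the hub, and have independent rewards
$$(1-\gamma)\cdot\mathrm{Bernoulli}\big(\tfrac12+\eta\gamma^\ell r^\circ\big).$$

**Lemma 6 (Realizability).** The MDPs $\mathcal M_u$ satisfy Assumption 1 with a common feature map of dimension at most $d_0=((M+1)2^{j_0})^3$ and with $B=\sqrt{d_0}$. A wrong guess of $u_1$ at the hub has gap $(1-\gamma)\eta\gamma^{\ell+1}$.

*Proof.* Define $Q^\circ=r^\circ+\gamma\,\mathbb EV^\circ(s')$. We verify $\max_aQ^\circ=V^\circ$ for each type of state.

1. At the hub, $Q^\circ=\gamma(\mathbf 1\{u_1=i\}-1)$, whose maximum is $0$.

2. At a report state, $Q^\circ=\gamma^{-j}c\,g(X_{\sigma\sigma'})$. Since $g$ is increasing, the true bits attain the maximum $\gamma^{-j}c\,g(X_\sigma)$.

3. At a payment state,
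$$Q^\circ=\gamma^{-\ell}c\Big(g_+(X_\sigma)+\frac2{M(M+1)}\sum_{l<k}(X_\sigma-l)_+\Big)=\gamma^{-\ell}c\,g(X_\sigma).$$

4. At a threshold state, *stop* has value $0$, and *go* has value
$$\frac{\gamma^2}{4M}\big(-l+cX_\sigma+l(1-c)\big)=\frac{\gamma^2}{4M}c\,(X_\sigma-l).$$

5. At a conjunction state, the two values are $0$ and $\frac\gamma2(c+c'-1)$. Their maximum is $\frac\gamma2cc'$, because $c,c'\in\{0,1\}$.

Thus $Q^\circ$ solves the Bellman optimality equation for the signed rewards. The optimal Q-function of $\mathcal M_u$ is consequently
$$Q_u^*=\tfrac12+(1-\gamma)\eta\gamma^\ell Q^\circ,$$
which gives the stated gap.

For each $(s,a)$, the map $u\mapsto Q_u^*(s,a)$ is a linear combination of products of at most three claims. Its Fourier expansion therefore uses only characters $(-1)^{\sum_{j\in S}u_j}$ with $S$ contained in a union of three of the sets $J_i$. There are at most $d_0$ such characters.

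Let $\phi(s,a)$ list the Fourier coefficients, and let $\theta^*$ list the values of the characters at $u$. Then $\|\theta^*\|_2\le\sqrt{d_0}$. Since $Q_u^*\in[0,1]$ for every $u$, Parseval's identity gives $\|\phi(s,a)\|_2\le1$. ∎

*Proof of Theorem 4.* Suppose first that $T\ge\max\{e^{m/8},\ell+4\}$, and take $\eta=e^{m/16}/(10\sqrt T)\le1/10$. Let $\mathbb P_u$ be the law of the interaction with $\mathcal M_u$. Let $\mathbb P_0$ be the law when $r^\circ$ is replaced by zero at all payment states, with the features unchanged. This law does not depend on $u$. Below, $\mathbb E_u$ averages over a uniform key.

At a payment state with report $\sigma$, the two reward distributions differ only if $X_\sigma(u)>k$. By Lemma 5, this requires $\sigma$ and $u$ to agree in more than $3m/4$ coordinates. By Hoeffding's inequality, at most a fraction $e^{-m/8}$ of keys do so.

For $|x|\le1/4$, the relative entropy from $\mathrm{Bernoulli}(1/2)$ to $\mathrm{Bernoulli}(1/2+x)$ is $-\frac12\ln(1-4x^2)\le3x^2$. The chain rule gives
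$$\mathbb E_u\,\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le3\eta^2e^{-m/8}T=0.03 .$$
Pinsker's and Jensen's inequalities then give $\mathbb E_u\,\mathrm{TV}(\mathbb P_0,\mathbb P_u)\le1/8$.

Take $\lfloor T/(\ell+4)\rfloor$ disjoint windows of $\ell+4$ consecutive steps. From any state and under any actions, the process reaches the hub or a payment state within $\ell+2$ transitions. A payment state leads to the hub with probability at least $1/2$. Each window therefore contains a hub visit with probability at least $1/2$.

Let $F\in[0,1]$ be the fraction of windows that contain a hub visit whose first guess of $u_1$ is wrong. Under $\mathbb P_0$, the guesses are independent of $u$, so $\mathbb E_u\mathbb E_{\mathbb P_0}F\ge1/4$. Hence $\mathbb E_u\mathbb E_{\mathbb P_u}F\ge1/8$. By Lemma 6, some key satisfies
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac18\left\lfloor\frac T{\ell+4}\right\rfloor(1-\gamma)\eta\gamma^{\ell+1}\ge\frac{(1-\gamma)\gamma^{\ell+1}e^{m/16}}{160(\ell+4)}\sqrt T. \tag{10}$$

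It remains to choose $\ell$. In the following estimates, constants may depend on $\gamma$ and $A$. We have $M=O(\ell\gamma^{-\ell})$. Since $\ln2/\ln(4/3)<2.5$, we also have $2^{j_0}=O(\gamma^{-2.5\ell})$. Therefore
$$d_0=O(\ell^3\gamma^{-10.5\ell}),$$
and $d_0\le\gamma^{-11\ell}$ for large $\ell$. Set
$$\ell=\left\lfloor\frac{\ln d}{11\ln(1/\gamma)}\right\rfloor .$$
For large $d$, this gives $d_0\le d$, and we pad the features and parameters with zeros.

For all $A\ge2$, we have $0.9\ln A\le w\le1.5\ln A$. It follows that
$$\gamma^\ell\ge d^{-1/11},\qquad e^{m/16}\ge e^{-w/16}d^{0.9\kappa/176}\ge e^{-w/16}d^{\kappa/200},\qquad e^{m/8}\le d^\kappa .$$
Since $\ell=O(\ln d)$, the condition $T\ge d^\kappa$ implies both requirements on $T$ for large $d$. Finally, the factor $d^{1/10-1/11}$ absorbs the constants and the logarithm in (10). This gives $\mathbb E\,\mathrm{Reg}(T)\ge d^{\kappa/200-1/10}\sqrt T$. ∎

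## G Supporting lemmas

**Lemma 7 (Martingale bounds).** Fix $\eta>0$ and $\delta'\in(0,1)$. Each of the following holds with probability at least $1-\delta'$, simultaneously for all $n$.

1. Suppose that $\alpha_t$ is predictable, and that conditionally on the past $\xi_t$ has mean zero and lies in an interval of length one. Then
$$\sum_{t\le n}\alpha_t\xi_t\le\frac\eta8\sum_{t\le n}\alpha_t^2+\frac{\ln(1/\delta')}\eta .$$

2. Suppose that $X_t\in[0,1]$ is adapted and has conditional mean $\bar X_t$. Then
$$\Big(1-\frac\eta2\Big)\sum_{t\le n}\bar X_t\le\sum_{t\le n}X_t+\frac{\ln(1/\delta')}\eta .$$

*Proof.* By Hoeffding's lemma, $\exp\sum_{t\le n}(\eta\alpha_t\xi_t-\eta^2\alpha_t^2/8)$ is a supermartingale. For $x\in[0,1]$, we have $e^{-\eta x}\le1-(\eta-\eta^2/2)x$. Hence $\exp\sum_{t\le n}((\eta-\eta^2/2)\bar X_t-\eta X_t)$ is also a supermartingale. Both are nonnegative and start at one, so Ville's inequality proves the claims. ∎

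**Lemma 8 (Elliptical potential; Abbasi-Yadkori et al., 2011, Lemmas 10 and 11).** Let $\lambda>0$, let $\phi_t\in\mathbb R^d$ satisfy $\|\phi_t\|_2\le1$, and set $\Sigma_t=\lambda I+\sum_{k<t}\phi_k\phi_k^\top$. Then
$$\sum_{t\le T}\min\{1,\|\phi_t\|_{\Sigma_t^{-1}}^2\}\le2d\ln\Big(1+\frac T{\lambda d}\Big).$$
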